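# A SHORT ANALYSIS OF APPROACHABILITY-BASED UNCONSTRAINED REGRET MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackwell's approachability was recently used by Kwon to build a parameter-free algorithm for unconstrained online linear optimization. We give a short proof of its regret guarantee, with the same algorithm, assumptions and constants. The regret is an affine function of the comparator, and the algorithm plays the point where it touches the lowest of a family of convex envelopes. One Taylor formula and Jensen's inequality control how much this envelope rises in a round. As a complement, we reprove the guarantee for unbounded payoff vectors with a smaller constant.

**Contents.** 1. Introduction · 2. Radial functions · 3. Bounded payoff vectors · 4. Unbounded payoff vectors · 5. Conclusion and perspectives · References · Appendix

## 1. Introduction

**1.1. Blackwell's approachability.** In an approachability problem (Blackwell, 1956), a player steers the average of vector-valued outcomes toward a target set. For conic targets, Kwon (2026, Theorems 4.6 and 5.5) shows that Follow the Regularized Leader (FTRL) and Online Mirror Descent need no tuning when their regularizers are homogeneous of degree 2. These two statements follow quickly from standard inequalities. We neither use nor revisit them.

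**1.2. Unconstrained online linear optimization.** The difficult part of that work concerns the following game. In round $t$, the Decision Maker picks $a_t\in\mathbb R^d$ and then observes a payoff vector $u_t$. The regret against $a\in\mathbb R^d$ is $\sum_{t=1}^T\langle u_t,a-a_t\rangle$.

Theorem 8.3 of Kwon (2026) bounds the regret of a particular FTRL algorithm when $\|u_t\|\leqslant1$. We take it as the main theorem, since that paper's results on convex optimization and fixed points are all deduced from it.

The original proof (Appendices E.2 and E.5 there) first establishes convexity and lower semicontinuity of a regularizer on $\mathbb R^{d+1}$. It then bounds its Bregman divergence from below (Lemma E.1). This needs estimates on two radial functions (Lemma E.2) and a two-parameter logarithmic inequality proved by cases (Lemma E.3).

**1.3. Contributions.** We prove the main theorem in full as Theorem 3.3. The proof follows a single number, the height of an envelope above the regret. Its increment is bounded by one scalar integral, which Jensen's inequality and the arithmetic–geometric mean inequality handle.

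This removes the study of the lifted regularizer, its Bregman divergence and the logarithmic inequality. The radial estimates remain, and Appendix A proves them in full by a shorter calculation. The only outside result needed beyond calculus is Danskin's rule for differentiating a maximum.

Section 4 is not needed for the main theorem. It proves Theorem 9.3 of Kwon (2026), on unbounded payoff vectors, and lowers its constant $1/2$ to $3/10$.

**1.4. Related work.** The algorithms and theorems are Kwon's, as are several ingredients. Lemma 2.1 is his Lemma E.2 with $3/4$ in place of $1/\sqrt2$, and he also integrates these estimates along a segment. The description of the potential in Proposition 3.1 appears in his equations (28)–(29), where it serves to analyze an example. What we add is its use for the regret bound, the argument that concludes Proposition 3.2, and the verifications in Appendix A.

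Applying Jensen's inequality to a Taylor remainder is a classical route to the Bernstein and Pinsker inequalities; see Pollard (2002). Bounding the increments of an implicitly defined scale is familiar from NormalHedge (Chaudhuri et al., 2009; Freund et al., 2026). Jacobsen and Cutkosky (2022) obtain related regret bounds for other algorithms. Grand-Clément et al. (2026) use the same lifting with other regularizers. We know of no earlier proof of the main theorem besides the original.

**1.5. Definitions and notation.** The norm is Euclidean, $r_+=\max\{r,0\}$, and $h^*(R)=\sup_y\{\langle R,y\rangle-h(y)\}$. We identify $R=(z,\zeta)\in\mathbb R^d\times\mathbb R$ with the affine function $R(x)=\langle z,x\rangle+\zeta$. With
$$R_0=0,\qquad R_t=R_{t-1}+(u_t,-\langle u_t,a_t\rangle),$$
the regret against $a$ is $R_T(a)$. We set $\mathfrak a(w,\xi)=w/\xi$ for $\xi>0$, and $\mathfrak a(0,0)=0$. For $v\geqslant0$ and $x\in\mathbb R^d$, let
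$$\phi(v)=1+v(1+\log(1+v)),\qquad \psi(v)=(1+v)\log(1+v)-v,$$
$$f(v)=\sqrt{\phi(v^2)},\qquad F(x)=f(\|x\|),\qquad G(x)=\tfrac32\psi(\|x\|).$$
Note that $F(x)^2\geqslant1+\|x\|^2$, and that $G$ is nonnegative and superlinear.

## 2. Radial functions

The following one-variable estimates are proved in Appendix A.

**Lemma 2.1.** *For all $v\geqslant0$,*

*(i) $f(v)\geqslant\frac34(1+v)$,*

*(ii) $0\leqslant(1+v)f'(v)\leqslant2f(v)$,*

*(iii) $f(v)f''(v)\geqslant\frac56$.*

Both $F$ and $G$ are $C^2$. At a point of norm $v>0$, the Hessian of $g(\|\cdot\|)$ has radial eigenvalue $g''(v)$ and tangential eigenvalues $g'(v)/v$. Since $f(v)f'(v)/v=\phi'(v^2)\geqslant1$ and $\psi'(v)/v\geqslant\psi''(v)=1/(1+v)$, assertion (iii) gives
$$\nabla^2F(x)\succeq\frac{5}{6F(x)}I,\qquad\nabla^2G(x)\succeq\frac{3}{2(1+\|x\|)}I.\tag{1}$$
By (ii), $f$ is nondecreasing and $f(v)/(1+v)^2$ is nonincreasing. Hence, for $s\geqslant0$,
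$$1+\|x\|\leqslant(1+s)(1+\|b\|)\quad\Longrightarrow\quad F(x)\leqslant(1+s)^2F(b).\tag{2}$$

## 3. Bounded payoff vectors

Kwon's regularizer is given by
$$h(\xi x,\xi)=\tfrac32\xi^2F(x)^2+\xi G(x),\qquad \xi\geqslant0,\ x\in\mathbb R^d,$$
and equals $+\infty$ at all other points. His algorithm is
$$a_t=\mathfrak a(\nabla h^*(R_{t-1})),\qquad t\geqslant1.\tag{3}$$
Define the *height* of an affine function $R$ as
$$p(R)=\max_{x\in\mathbb R^d}\frac{(R(x)-G(x))_+}{F(x)}.$$
The maximum is attained because $G$ is superlinear. The height is the least $p\geqslant0$ such that $R\leqslant G+pF$ everywhere.

**Proposition 3.1.** *The function $h^*$ is differentiable and $h^*(R)=p(R)^2/6$. If $p(R)=0$, then $\mathfrak a(\nabla h^*(R))=0$. Otherwise, $\mathfrak a(\nabla h^*(R))$ is the unique point where $R=G+p(R)F$.*

*Proof.* Maximizing a quadratic in $\xi$ gives
$$h^*(R)=\sup_{x}\,\sup_{\xi\geqslant0}\Big\{\xi\,(R(x)-G(x))-\tfrac32\xi^2F(x)^2\Big\}=\max_x\frac{(R(x)-G(x))_+^2}{6F(x)^2}.$$
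For $R$ in a bounded set, $x$ may be restricted to a fixed closed ball. The gradient in $R$ of the last quotient is
$$\frac{(R(x)-G(x))_+}{3F(x)^2}\,(x,1).$$
If $p(R)=0$, it vanishes for every $x$. If $p(R)>0$, the maximizers are the zeros of $G+p(R)F-R$. This function is nonnegative and, by (1), strictly convex, so there is exactly one maximizer.

In both cases we conclude by Danskin's rule (Danskin, 1967): if $g$ and $\nabla_Rg$ are jointly continuous, $x$ ranges over a compact set, and $\nabla_Rg(R,x)$ is the same at all maximizers $x$, then this vector is the gradient of $\max_xg(\cdot,x)$ at $R$. □

**Proposition 3.2.** *Let $R$ be affine, $a=\mathfrak a(\nabla h^*(R))$, $\|u\|\leqslant1$ and $R'(x)=R(x)+\langle u,x-a\rangle$. Then*
$$p(R')^2\leqslant p(R)^2+\tfrac65\|u\|^2.$$

*Proof.* Write $p=p(R)$, $q=p(R')$ and $m=\|u\|$. If $p=0$, then $a=0$ and $R'\leqslant G+mF$, so $q\leqslant m$. We may therefore assume $q>p>0$.

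The gap $k=G+pF-R$ is nonnegative and vanishes at $a$, so $\nabla k(a)=0$. Let $b$ be the point where $R'=G+qF$. Then
$$(q-p)F(b)=\langle u,b-a\rangle-k(b),\tag{4}$$
and in particular $b\neq a$. Set
$$\rho=1+\|b\|,\qquad \tau=\frac{\|a-b\|}{\rho},\qquad c=\frac{\rho}{F(b)}.$$
Lemma 2.1(i) gives $c\leqslant4/3$.

For $0\leqslant s\leqslant\tau$, let $x_s=b+(s/\tau)(a-b)$ and $K(s)=k(x_s)$. Since $K(\tau)=K'(\tau)=0$, Taylor's formula reads $k(b)=\int_0^\tau sK''(s)\,ds$. Since $1+\|x_s\|\leqslant(1+s)\rho$, inequalities (1) and (2) give
$$K''(s)\geqslant\rho\left(\frac{3}{2(1+s)}+\frac{5pc}{6(1+s)^2}\right).$$
Thus (4) implies
$$q-p\leqslant c\int_0^\tau\left(m-\frac{3s}{2(1+s)}-\frac{5pc\,s}{6(1+s)^2}\right)ds.\tag{5}$$
The integrand is negative for $s>2$, so (5) remains true with $\min\{\tau,2\}$ in place of $\tau$. From now on, $0<\tau\leqslant2$.

The probability density $2s/\tau^2$ on $[0,\tau]$ has mean $2\tau/3$. Put $\sigma=1+2\tau/3$ and $\beta=c\tau/\sigma$. Jensen's inequality for the convex functions $(1+s)^{-1}$ and $(1+s)^{-2}$, followed by $m\leqslant1$, yields
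$$q-p\leqslant c\tau m-\frac{3c\tau^2}{4\sigma}-\frac{5pc^2\tau^2}{12\sigma^2}\leqslant m\beta\Big(1-\frac\tau{12}\Big)-\frac5{12}p\beta^2.\tag{6}$$

Let $\varepsilon=\frac5{24}\beta^2$. From $\sigma^2\geqslant8\tau/3$ and $c\leqslant4/3$ we get $\beta^2\leqslant2\tau/3$. As $\tau\leqslant2$,
$$1-\varepsilon\geqslant1-\frac{5\tau}{36}\geqslant\Big(1-\frac\tau{12}\Big)^2>0.$$
Therefore (6) gives
$$(1-\varepsilon)(q-p)+\varepsilon(q+p)\leqslant m\beta\sqrt{1-\varepsilon}.$$
The left-hand side is at least $2\sqrt{\varepsilon(1-\varepsilon)(q^2-p^2)}$. Hence $q^2-p^2\leqslant m^2\beta^2/(4\varepsilon)=\frac65m^2$. □

**Theorem 3.3** (Kwon, 2026, Theorem 8.3)**.** *Assume $\|u_t\|\leqslant1$ for every $t\geqslant1$. For every $a\in\mathbb R^d$ and $T\geqslant1$, the actions (3) satisfy*
$$\sum_{t=1}^T\langle u_t,a-a_t\rangle\leqslant\frac32\psi(\|a\|)+\sqrt{6\,\phi(\|a\|^2)\,h^*(R_T)}\leqslant\frac32\psi(\|a\|)+\sqrt{\frac65\,\phi(\|a\|^2)\sum_{t=1}^T\|u_t\|^2}.$$

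*Proof.* By Proposition 3.1, the first inequality reads $R_T(a)\leqslant G(a)+p(R_T)F(a)$, which holds by definition of the height. Since $p(R_0)=0$, summing Proposition 3.2 gives $6h^*(R_T)=p(R_T)^2\leqslant\frac65\sum_{t=1}^T\|u_t\|^2$. □

## 4. Unbounded payoff vectors

Fix $C_0>0$. For $C\geqslant0$, Kwon's second regularizer is
$$h_C(\xi x,\xi)=C(1+\xi\log\xi)+C_0\xi\|x\|^2+\xi^2F(x)^2,\qquad\xi>0,$$
with $h_C(0,0)=C$ and $h_C=+\infty$ elsewhere. The algorithm is
$$C_1=0,\qquad C_{t+1}=\frac2{C_0}\max_{s\leqslant t}\|u_s\|^2,\qquad a_t=\mathfrak a(\nabla h_{C_t}^*(R_{t-1})).\tag{7}$$
Here we keep the Bregman decomposition of the original proof (Kwon, 2026, Appendix E.4). One arithmetic–geometric mean inequality replaces its two regimes.

Take $\xi,\eta>0$ and $a,b\in\mathbb R^d$, and set $\ell=\|b-a\|$ and $\mu=\min\{\xi,\eta\}$. Parametrize the segment from $(\xi a,\xi)$ to $(\eta b,\eta)$ affinely as $(\xi_sx_s,\xi_s)$, $0\leqslant s\leqslant1$, and let $n(s)=\xi_sF(x_s)$. Then $x_s'=\xi\eta(b-a)/\xi_s^2$ and $n''=\xi_s\langle x_s',\nabla^2F(x_s)x_s'\rangle$. Since $\xi\eta/\xi_s\geqslant\mu$, inequality (1) gives
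$$(n^2)''\geqslant2(n')^2+\tfrac53\mu^2\ell^2.\tag{8}$$

The first two terms of $h_C$ are convex, so (8) makes $h_C$ strictly convex on $\{\xi>0\}$. It is also continuous along rays at the origin, and
$$h_C(w,\xi)\geqslant C(1+\xi\log\xi)+C_0\|w\|^2/\xi+\|(w,\xi)\|^2.$$
Hence $h_C$ is convex, lower semicontinuous and superlinear, and the supremum defining $h_C^*(R)$ has a unique maximizer. For a closed proper convex function, such a unique maximizer is the gradient of the conjugate at $R$ (Rockafellar, 1970, Theorems 23.5 and 25.1).

**Theorem 4.1.** *Run (7) on arbitrary payoff vectors. Let $T\geqslant1$, $C=C_{T+1}$ and $H=h_C^*(R_T)$. Then $H\leqslant\frac3{10}\sum_{t=1}^T\|u_t\|^2$. The regret vanishes if $C=0$. If $C>0$, then for every $a\in\mathbb R^d$,*
$$R_T(a)\leqslant C_0\|a\|^2+C\big(1+\log(1+H/C)\big)+2\sqrt{\phi(\|a\|^2)(C+H)}.$$

*Proof.* Let $H_t=h^*_{C_{t+1}}(R_t)$, so that $H_0=0$. Fix $t\geqslant1$ and let $m=\|u_t\|$. We show that $H_t-H_{t-1}\leqslant\frac3{10}m^2$.

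If $C_t=0$, then $R_{t-1}$, $H_{t-1}$ and $a_t$ all vanish, and $H_t\leqslant\sup_w\{\langle u_t,w\rangle-\|w\|^2\}=m^2/4$.

If $C_t>0$, the maximizer defining $H_{t-1}$ is $y=(\xi a_t,\xi)$ with $\xi>0$, because $\xi\log\xi$ has slope $-\infty$ at zero. Thus $R_{t-1}=\nabla h_{C_t}(y)$. In the supremum defining $H_t$, the origin contributes $-C_{t+1}\leqslant-C_t\leqslant H_{t-1}$. A point $y'=(\eta b,\eta)$ with $\eta>0$ contributes
$$H_{t-1}+\eta\langle u_t,b-a_t\rangle-D-(C_{t+1}-C_t)(1+\eta\log\eta),$$
where $D=h_{C_t}(y')-h_{C_t}(y)-\langle\nabla h_{C_t}(y),y'-y\rangle$.

Define $\ell$ and $\mu$ as above, with $a=a_t$. By (8),
$$D\geqslant C_t\big(\eta\log(\eta/\xi)-\eta+\xi\big)+C_0\eta\ell^2+\tfrac56\mu^2\ell^2.$$
By Taylor's formula, the factor of $C_t$ is at least $(\eta-\mu)^2/(2\eta)$. So is $1+\eta\log\eta$, which is at least $\eta$. The contribution of $y'$ therefore exceeds $H_{t-1}$ by at most
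$$m\eta\ell-\Big(\frac{C_{t+1}(\eta-\mu)^2}{2\eta}+C_0\eta\ell^2\Big)-\frac56\mu^2\ell^2\leqslant m\mu\ell-\frac56\mu^2\ell^2\leqslant\frac3{10}m^2.$$
Here we used that the bracket is at least $\sqrt{2C_0C_{t+1}}\,(\eta-\mu)\ell\geqslant m(\eta-\mu)\ell$. Summing over $t$ proves the first claim.

If $C=0$, then $u_1=\dots=u_T=0$. Otherwise, as in the original proof, we test the supremum defining $H$ at $(\lambda a,\lambda)$:
$$R_T(a)\leqslant C_0\|a\|^2+\frac{C+H}\lambda+C\log\lambda+\lambda F(a)^2,\qquad\lambda>0.$$
Letting $\lambda\to0$ shows that $C+H>0$. The choice $\lambda=\min\{(C+H)/C,\ \sqrt{C+H}/F(a)\}$ gives the result. □

## 5. Conclusion and perspectives

The main theorem reduces to the scalar inequality (5), and the radial estimates enter only through (1), (2) and Lemma 2.1(i). It would be interesting to know how far the constant $6/5$ can be lowered by choosing other envelopes of the same growth.

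## LLM usage disclosure

This note was written by a language model. None of its proofs relies on a computer calculation.

## References

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6(1):1–8, 1956.

K. Chaudhuri, Y. Freund, and D. Hsu. A parameter-free hedging algorithm. In *Advances in Neural Information Processing Systems 22*, 2009.

J. M. Danskin. *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer, 1967.

Y. Freund, N. J. A. Harvey, V. S. Portella, Y. Qi, and Y.-X. Wang. A second order regret bound for NormalHedge. *arXiv:2602.08151*, 2026.

J. Grand-Clément, J. Kwon, and F. Orabona. Conic-lifting for learning-rate-free convex optimization. *arXiv:2610.39531*, 2026.

A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. In *Proceedings of the 35th Conference on Learning Theory*, volume 178 of *PMLR*, pages 4160–4211, 2022.

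J. Kwon. A general class of adaptive algorithms for approachability, regret and optimization. *arXiv:2612.35471*, 2026.

D. Pollard. *A User's Guide to Measure Theoretic Probability*. Cambridge University Press, 2002.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## Appendix A. Proof of Lemma 2.1

Set $\theta=1/(1+v^2)$, $y=1-\theta$ and $L=-\log\theta$, so that $L\geqslant y$. With $\phi$ and its derivatives evaluated at $v^2$,
$$f^2=\phi=1+v^2+v^2L,\qquad\phi'=1+L+y,\qquad v^2\phi''=1-\theta^2,\qquad ff'=v\phi'.$$

(i) We have $9v^2y-(5v^2-1)=\theta(2v^2-1)^2\geqslant0$. Together with $L\geqslant y$ and the Cauchy–Schwarz inequality, this gives
$$9f^2\geqslant8+14v^2\geqslant\tfrac{56}{11}(1+v)^2\geqslant\tfrac{81}{16}(1+v)^2.$$

(ii) Clearly $f'\geqslant0$. Moreover,
$$f\cdot\big(2f-(1+v)f'\big)=2\phi-v(1+v)\phi'=2-v+y(v-1)^2+v(v-1)(L-y).$$
For $v\leqslant1$, this is at least $1-\log2>0$. For $v\geqslant1$, it is at least $2-v+\frac12(v-1)^2=\frac12\big((v-2)^2+1\big)>0$.

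(iii) Differentiating $ff'=v\phi'$ gives
$$ff''=2v^2\phi''+\frac{\phi'\cdot(\phi-v^2\phi')}{\phi}=2(1-\theta^2)+\frac{(2-\theta+L)(3\theta-\theta^2-1)}{1+(1-\theta)L}.$$
Multiplying $ff''-\frac56$ by the positive number $6(1+(1-\theta)L)$ yields
$$E=L+\theta L\,(11-18\theta+12\theta^2)+42\theta(1-\theta)+6\theta^3-5.$$
The quadratic $11-18\theta+12\theta^2$ has negative discriminant, so it is positive.

If $\theta\leqslant1/9$, this quadratic is at least $9$, while $L\geqslant2$ and $42(1-\theta)\geqslant37$. Since $55>e^4$ and $e^r\geqslant1+r$,
$$E\geqslant L+55\theta-5\geqslant L+e^{4-L}-5\geqslant0.$$

If $\theta\geqslant1/9$, we drop the term containing the quadratic and use $L\geqslant1-\theta$:
$$E\geqslant(1-\theta)(1+42\theta)-5(1-\theta^3)=(1-\theta)(37\theta-5\theta^2-4).$$
The last factor increases on $[0,1]$ and equals $4/81$ at $\theta=1/9$, so $E\geqslant0$. □
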